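\documentclass[final]{siamltex}

\usepackage{latexsym, amssymb, amsmath}
\newtheorem{example}[theorem]{Example}
\let\oldexample\example
\renewcommand{\example}{\oldexample\normalfont}
\newtheorem{remark}[theorem]{Remark}
\let\oldremark\remark
\renewcommand{\remark}{\oldremark\normalfont}
\newcommand{\cB}{\mathcal{B}}

\title{Optimal degree-independent comparisons of eigenvalue condition numbers for matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we determine how close the Stewart-Sun and the Dedieu-Tisseur condition numbers of the simple eigenvalues of a regular matrix polynomial can be made by choosing their weights. Anguas, Bueno, and Dopico proved that, with the same weights, they differ at most by a factor $\sqrt{k+1}$, where $k$ is the degree. We show that, in the monomial basis, given any weights for either number there are weights for the other one that reduce this factor to $\sqrt2$ for all eigenvalues simultaneously. We also construct examples showing that $\sqrt2$ cannot be lowered for any degree. For the condition numbers associated with two H\"older exponents $p$ and $q$, the optimal factor is $2^{|1/p-1/q|}$. More generally, every condition number defined by a norm that is invariant under unitary equivalence and under rotations of the variable is within a factor $8/\pi$ of a Stewart-Sun condition number, and the optimal factor here is twice the best constant in a three-circles inequality. In contrast, $\sqrt{k+1}$ remains optimal in every Lagrange basis even if the weights are changed, and no factor independent of the degree exists in the Chebyshev basis.
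\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Optimal comparisons of eigenvalue condition numbers}{Optimal comparisons of eigenvalue condition numbers}

%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secintro}
Let $k\geq1$ and consider a matrix polynomial of grade $k$ (that is, of degree at most $k$) together with its homogeneous form,
\begin{equation}\label{pol}
P(\lambda)=\sum_{i=0}^k\lambda^iB_i,\qquad P(\alpha,\beta)=\sum_{i=0}^k\alpha^i\beta^{k-i}B_i,\qquad B_i\in\mathbb{C}^{n\times n}.
\end{equation}
We always assume that $P$ is regular, which means that its determinant does not vanish identically. An eigenvalue of $P$ is a line through the origin of $\mathbb{C}^2$, spanned by a vector $(\alpha_0,\beta_0)$, such that
$$P(\alpha_0,\beta_0)x=0\quad\text{and}\quad y^*P(\alpha_0,\beta_0)=0$$
for some nonzero vectors $x$ and $y$, its right and left eigenvectors. We identify this line with $\lambda_0=\alpha_0/\beta_0\in\mathbb{C}\cup\{\infty\}$.

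The sensitivity of a simple eigenvalue, finite or infinite, is usually measured by the Stewart-Sun condition number $\kappa_\theta$ \cite{ABD,Stewart} or by the Dedieu-Tisseur condition number $\kappa_h$ \cite{Ded,DedTis}. Both depend on a vector $\omega=(\omega_0,\ldots,\omega_k)$ of nonnegative weights, which we display as a superscript. For $\kappa_\theta^\omega$, the size of a perturbation is the maximum of the weighted norms of its coefficients, while for $\kappa_h^\omega$ it is their Euclidean norm. After the one-sided estimates in \cite{Berhanu,Ded}, Anguas, Bueno, and Dopico \cite[Corollary 3.3]{ABD} proved that
\begin{equation}\label{known}
\kappa_h^\omega\leq\kappa_\theta^\omega\leq\sqrt{k+1}\;\kappa_h^\omega .
\end{equation}
They concluded that the two numbers are interchangeable when the degree is moderate, and recommended $\kappa_\theta$ because its definition is simpler. The same bound is the reason why only $\kappa_\theta$ is analyzed in \cite{ABD2}.

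The factor in \eqref{known} is attained, for instance, at every root of $1+\lambda+\cdots+\lambda^k$ when all the weights are equal. However, \eqref{known} uses the same weights in both numbers, although the weights are free parameters of each definition. This leads us to three questions:
\begin{itemize}
\item given the weights of one condition number, how much can $\sqrt{k+1}$ be reduced by choosing the weights of the other one, if the same choice must serve for all eigenvalues?
\item can the other natural ways of measuring perturbations also be replaced by a Stewart-Sun condition number, with a loss independent of the degree?
\item do the answers depend on the basis in which the polynomial is expressed?
\end{itemize}

The first two questions reduce to approximating certain functions on $(0,\infty)$, in the relative sense, by polynomials with nonnegative coefficients, and the closest results that we know belong to function theory. Erd\H{o}s and K\H{o}v\'ari \cite{EK} proved that, if $M(r)$ is the maximum modulus of an entire function, then $1/6<M(r)/N(r)<3$ for some power series $N$ with nonnegative coefficients. Abakumov and Doubtsov \cite{AD1,AD2} characterized the radial weights that are comparable to such a series. Thus, the possibility of a bound that does not depend on the number of terms is due to these authors, although we have not seen it used for eigenvalue conditioning. Our goal is to find the optimal bounds, and this requires a different argument.

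We prove that the answer to the first question is exactly $\sqrt2$, in both directions and for every $k$ (Corollary \ref{cor-main} and Theorem \ref{thm-sharp}). This is the value of the factor in \eqref{known} for pencils. Likewise, the factor $(k+1)^{|1/p-1/q|}$ between the condition numbers associated with two H\"older exponents becomes $2^{|1/p-1/q|}$, which is optimal. The reason is a general approximation result, Theorem \ref{thm-sandwich}, in which only the behavior of a norm on sums of \emph{two} vectors matters. The answer to the second question is affirmative for all norms that are invariant under unitary equivalence and under rotations of $\lambda$. The optimal factor is $2\gamma$, where $\gamma$ is the best constant in a three-circles inequality (Theorem \ref{thm-rot}). We do not evaluate $\gamma$, but we prove that $2.16\leq2\gamma\leq8/\pi<2.55$. As a by-product, the ratio $18$ between the two constants of Erd\H{o}s and K\H{o}v\'ari is reduced to $8/\pi$. Finally, the basis is essential: no bound independent of $k$ holds in the Lagrange or Chebyshev bases (Proposition \ref{prop-lag} and Theorem \ref{thm-cheb}). Throughout the paper, perturbations are complex and unstructured.

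In Section \ref{secdef} we define the condition numbers and reduce their comparison to a scalar problem, and Section \ref{secapprox} contains the approximation theorem. The optimal comparisons and the matching examples are presented in Section \ref{seccomp}. Other bases are studied in Section \ref{secbases}, and Section \ref{secfinal} summarizes our conclusions.

%%%%%%%%%%%%%%%%%%%%
\section{Eigenvalue condition numbers and their profiles}\label{secdef}
This section places all the condition numbers that we compare in a common framework. We write $i=0:k$ for $i=0,1,\ldots,k$. The spectral norm of a matrix $A$ is $\|A\|_2$. For a vector $u$, we set $\|u\|_s=(\sum_i|u_i|^s)^{1/s}$ if $0<s<\infty$, and $\|u\|_\infty=\max_i|u_i|$. Inequalities between vectors are entrywise, and $\mathbb{R}_+=[0,\infty)$. The chordal distance between two lines in $\mathbb{C}^2$, i.e., the sine of their angle, is denoted by $\chi$.

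\subsection{Condition numbers defined by a set of perturbations}
It is convenient to describe a way of measuring perturbations by its unit ball.

\begin{definition}\label{def-set}
A \emph{perturbation set} is a compact set $\cB$ of $n\times n$ matrix polynomials of grade $k$ that has a nonzero element and satisfies $UEV\in\cB$ for all $E\in\cB$ and all unitary matrices $U,V$. It is \emph{rotation invariant} if $E(\zeta\lambda)\in\cB$ whenever $E(\lambda)\in\cB$ and $|\zeta|=1$. The \emph{profile} of $\cB$ is
$$G_\cB(\alpha,\beta):=\max_{E\in\cB}\|E(\alpha,\beta)\|_2,\qquad G_\cB(\lambda):=G_\cB(\lambda,1).$$
For a simple eigenvalue $(\alpha_0,\beta_0)$ of $P$, we define
$$\kappa_\cB((\alpha_0,\beta_0),P):=\lim_{\epsilon\to0^+}\ \sup_{E\in\cB}\frac{\chi((\alpha_0,\beta_0),(\tilde\alpha_0,\tilde\beta_0))}{\epsilon},$$
where $(\tilde\alpha_0,\tilde\beta_0)$ is the eigenvalue of $P+\epsilon E$ that tends to $(\alpha_0,\beta_0)$ as $\epsilon\to0$.
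\end{definition}

The standard first order analysis shows that $\kappa_\cB$ depends on $\cB$ only through its profile.

\begin{lemma}\label{lem-formula}
Let $(\alpha_0,\beta_0)$ be a simple eigenvalue of $P$ with right and left eigenvectors $x$ and $y$ of unit norm, and let
$d:=|y^*(\overline{\beta_0}D_\alpha P(\alpha_0,\beta_0)-\overline{\alpha_0}D_\beta P(\alpha_0,\beta_0))x|$, where $D_\alpha$ and $D_\beta$ are the partial derivatives. Then,
$$\kappa_\cB((\alpha_0,\beta_0),P)=G_\cB(\alpha_0,\beta_0)/d .$$
\end{lemma}

\begin{proof}
By the proof of \cite[Theorem 2.13]{ABD}, $d\neq0$ and, uniformly for bounded $E$,
$$\chi((\alpha_0,\beta_0),(\tilde\alpha_0,\tilde\beta_0))=\epsilon\,|y^*E(\alpha_0,\beta_0)x|/d+O(\epsilon^2).$$
The maximum of $|y^*UE(\alpha_0,\beta_0)Vx|$ over unitary $U$ and $V$ is $\|E(\alpha_0,\beta_0)\|_2$.
\end{proof}

From now on, an inequality between condition numbers written without arguments means that it holds for every simple eigenvalue, finite or infinite, of every regular $n\times n$ matrix polynomial of grade $k$.

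\begin{lemma}\label{lem-reduce}
Let $\cB$ and $\cB'$ be perturbation sets and let $C>0$. Then, $\kappa_\cB\leq\kappa_{\cB'}\leq C\kappa_\cB$ if and only if
\begin{equation}\label{profiles}
G_\cB(\lambda)\leq G_{\cB'}(\lambda)\leq C\,G_\cB(\lambda)\quad\text{for all }\lambda\in\mathbb{C}.
\end{equation}
If both sets are rotation invariant, it suffices to check \eqref{profiles} for $\lambda=r>0$.
\end{lemma}

\begin{proof}
Profiles are continuous and satisfy $G_\cB(\alpha,\beta)=|\beta|^kG_\cB(\alpha/\beta)$ for $\beta\neq0$. So \eqref{profiles} extends to all $(\alpha,\beta)$, and Lemma \ref{lem-formula} shows that it is sufficient. It is necessary because every complex number is a simple eigenvalue of some diagonal polynomial of degree $k$. The last claim follows by continuity, since $G_\cB(\lambda)=G_\cB(|\lambda|)$ for a rotation invariant set.
\end{proof}

\begin{remark}\label{rem-other}
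The profile determines other quantities as well. The absolute and relative non-homogeneous condition numbers of \cite{Tis} are obtained, where they are defined, by multiplying the chordal one by $1+|\lambda_0|^2$ and $(1+|\lambda_0|^2)/|\lambda_0|$ \cite[Theorem 3.5]{ABD}. These factors come only from the way the change in the eigenvalue is measured, so they are the same for every $\cB$. Moreover, if $x\neq0$ and $G_\cB(\lambda)>0$, the backward error of an approximate eigenpair $(\lambda,x)$ is
$$\min\{\epsilon\geq0:(P+\epsilon E)(\lambda)x=0\text{ for some }E\in\cB\}=\frac{\|P(\lambda)x\|_2}{G_\cB(\lambda)\|x\|_2}.$$
Here ``$\geq$'' is clear, and equality is obtained by taking $E$ with $\|E(\lambda)\|_2=G_\cB(\lambda)$ and rotating its leading singular vectors onto the directions of $x$ and $-P(\lambda)x$. The pseudospectra \cite{TisHig} are the sublevel sets of the minimum of this error over $x$. Therefore, our comparisons apply with the same constants to all these quantities.
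\end{remark}

\subsection{H\"older condition numbers}
H\"older norms of the coefficients are a common way of measuring perturbations; see, for instance, \cite{AA}. Let $\omega\in\mathbb{R}_+^{k+1}$ be a vector of weights, always assumed to be nonzero, let $1\leq p\leq\infty$, and let $1/p+1/p'=1$. We define
\begin{equation}\label{holderset}
\cB_p^\omega:=\left\{\sum_{i=0}^k\lambda^i\omega_iE_i:\ \big\|(\|E_0\|_2,\ldots,\|E_k\|_2)\big\|_{p'}\leq1\right\}.
\end{equation}
This perturbation set is rotation invariant. By H\"older's inequality, which becomes an equality for suitable multiples $E_i$ of the identity, its profile at $r\geq0$ is
$$W_p^\omega(r):=\|(\omega_0,\omega_1r,\ldots,\omega_kr^k)\|_p .$$
We denote its condition number by $\kappa_p^\omega$. Comparing Lemma \ref{lem-formula} with the formulas in \cite[Theorem 2.13]{ABD} and \cite[Theorem 4.2]{DedTis}, we see that
$$\kappa_\theta^\omega=\kappa_1^\omega\qquad\text{and}\qquad\kappa_h^\omega=\kappa_2^\omega .$$

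%%%%%%%%%%%%%%%%%%%%
\section{Approximation by polynomials with nonnegative coefficients}\label{secapprox}
In this section we prove the result on which our upper bounds rest. By duality, an obstruction to the desired approximation is an exponential sum with as many real zeros as possible. So we begin by studying these sums.

\subsection{Exponential sums with the maximal number of real zeros}
Let $0<r_0<\cdots<r_N$ and let $c_0,\ldots,c_N$ be real numbers, not all zero. By the rule of signs of Descartes and Laguerre \cite[Part V, Chapter 1]{PS}, the number of real zeros of
\begin{equation}\label{expsum}
D(s)=\sum_{j=0}^Nc_jr_j^s,
\end{equation}
counted with multiplicity, is at most the number of sign changes in $c_0,\ldots,c_N$. In particular, interpolation by sums \eqref{expsum} at $N+1$ distinct real points is always uniquely solvable. We also use the integral form of the rule, from the same source: if $\psi$ is a nonzero real step function with compact support, the number of real zeros of $u\mapsto\int\psi(t)e^{ut}\,dt$ is at most the number of sign changes of $\psi$.

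We say that $D$ is \emph{saturated} if it has $N$ distinct real zeros. In that case these zeros are simple, there are no other real zeros, and the coefficients $c_j$ are nonzero and alternate in sign. The next lemma says that, at any point where a saturated sum is nonnegative, its negative terms can be paid for by their immediate neighbors alone. The summation by parts in its proof is a classical device of Laguerre.

\begin{lemma}\label{lem-flow}
Let the sum $D$ in \eqref{expsum} be saturated and let $s\in\mathbb{R}$ satisfy $D(s)\geq0$. Then, there exist nonnegative numbers $f_0,\ldots,f_{N+1}$, with $f_0=f_{N+1}=0$, such that, for $j=0:N$,
\begin{equation}\label{flow}
f_j+f_{j+1}=|c_j|r_j^s\quad\text{if }c_j<0,\qquad f_j+f_{j+1}\leq c_jr_j^s\quad\text{if }c_j>0.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $N$. If $N=0$, then $c_0>0$ and there is nothing to prove. Let $N\geq1$.

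Assume first that $D(s)=0$. Set $\psi_j:=\sum_{l<j}c_lr_l^s$, so that $\psi_0=\psi_{N+1}=0$ and $\psi_1\neq0$. Let $\psi$ be the step function equal to $\psi_j$ on $(\log r_{j-1},\log r_j)$, $j=1:N$, and to zero elsewhere. Then,
$$D(s+u)=\sum_{j=0}^N(\psi_{j+1}-\psi_j)r_j^u=\sum_{j=1}^N\psi_j(r_{j-1}^u-r_j^u)=-u\int\psi(t)e^{ut}\,dt .$$
The integral vanishes at $N-1$ distinct nonzero values of $u$. Hence, $\psi_1,\ldots,\psi_N$ alternate in sign, and $|c_j|r_j^s=|\psi_{j+1}-\psi_j|=|\psi_j|+|\psi_{j+1}|$ for $j=0:N$. So we can take $f_j=|\psi_j|$.

Assume now that $D(s)>0$, and choose a zero $\sigma$ of $D$. The statement does not change if we replace $s$ by $-s$ and $r_j$ by $1/r_j$ and reverse the order of the terms. Thus, we may suppose that $\sigma<s$. Let $Z$ be the set of the other $N-1$ zeros of $D$, and let
$$D_1(u)=\sum_{j=1}^Ne_jr_j^u$$
interpolate $D$ at the $N$ points of $Z\cup\{s\}$. The sum $D_1$ is nonzero, has $N$ terms, and vanishes on $Z$, so it is saturated. Both $D$ and $D_1$ are positive at $s$, and they have the same zeros in $(s,\infty)$, all of them simple. Therefore, they have the same sign near $+\infty$, that is, $e_N$ and $c_N$ have the same sign. By alternation, $e_j$ and $c_j$ have the same sign for $j=1:N$.

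The sum $D_2:=D-D_1$ has first coefficient $c_0\neq0$ and vanishes on $Z\cup\{s\}$. So it is saturated too and, again by alternation, its coefficients have the same signs as those of $D$. We apply the first case to $D_2$, and the induction hypothesis to $D_1$. The latter gives numbers with indices $1:N+1$, of which the first and the last are zero, and we add a zero with index $0$. Since all the signs agree, the sum of the two families satisfies \eqref{flow}.
\end{proof}

\subsection{The approximation theorem}
Let $S$ be a nonempty subset of $\{0,\ldots,k\}$ and let $v(r):=(r^i)_{i\in S}\in\mathbb{R}_+^S$. A function $\Phi:\mathbb{R}_+^S\to\mathbb{R}_+$ is monotone if $u\leq w$ implies $\Phi(u)\leq\Phi(w)$, and homogeneous if $\Phi(tu)=t\Phi(u)$ for $t\geq0$. We show that a monotone homogeneous function that is almost additive on pairs of vectors is almost linear along the whole curve $v(r)$, with the same constants.

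\begin{theorem}\label{thm-sandwich}
Let $\Phi:\mathbb{R}_+^S\to\mathbb{R}_+$ be monotone and homogeneous. Assume that $0<a\leq b$ and
\begin{equation}\label{twoterm}
a\,\Phi(u+w)\leq\Phi(u)+\Phi(w)\leq b\,\Phi(u+w)\quad\text{for all }u,w\in\mathbb{R}_+^S.
\end{equation}
Then, there exists $\xi\in\mathbb{R}_+^S$ such that
\begin{equation}\label{sandwich}
a\,\Phi(v(r))\leq\sum_{i\in S}\xi_ir^i\leq b\,\Phi(v(r))\quad\text{for all }r>0.
\end{equation}
\end{theorem}

\begin{proof}
For each $r>0$, the vectors $\xi\geq0$ that satisfy \eqref{sandwich} at $r$ form a compact set. So it is enough to satisfy \eqref{sandwich} on an arbitrary finite set $T\subset(0,\infty)$. Suppose that this is impossible. By Farkas' lemma, there exist $c^+,c^-\in\mathbb{R}_+^T$ such that
$$\sum_{r\in T}(c_r^+-c_r^-)v(r)\geq0\qquad\text{and}\qquad\sum_{r\in T}(b\,c_r^+-a\,c_r^-)\Phi(v(r))<0 .$$
As $a\leq b$, both relations are preserved if $\min\{c_r^+,c_r^-\}$ is subtracted from $c_r^+$ and $c_r^-$. Thus, $c:=c^+-c^-$ satisfies
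\begin{equation}\label{dual}
\sum_{r\in T}c_rv(r)\geq0,\qquad\Psi(c):=b\sum_{c_r>0}c_r\Phi(v(r))-a\sum_{c_r<0}|c_r|\Phi(v(r))<0 .
\end{equation}
Fix a closed orthant of $\mathbb{R}^T$ containing $c$. The vectors in this orthant that satisfy the first condition in \eqref{dual} form a pointed polyhedral cone, on which $\Psi$ is linear. Hence, we may assume that $c$ spans an extreme ray of this cone.

Let $r_0<\cdots<r_N$ be the support of $c$, write $c_j$ for $c_{r_j}$, and define $D$ by \eqref{expsum}. Then, $D(i)\geq0$ for all $i\in S$, and at least $N$ of these inequalities are equalities. Otherwise, the equalities would be satisfied by a vector $c'$, independent of $c$ and supported in $\{r_0,\ldots,r_N\}$, and both $c+\epsilon c'$ and $c-\epsilon c'$ would belong to the cone for small $\epsilon$. We conclude that $D$ is saturated.

Applying Lemma \ref{lem-flow} at each $s=i\in S$, we obtain the entries of vectors $f_0,\ldots,f_{N+1}\in\mathbb{R}_+^S$, with $f_0=f_{N+1}=0$, such that $f_j+f_{j+1}=|c_j|v(r_j)$ if $c_j<0$, and $f_j+f_{j+1}\leq c_jv(r_j)$ if $c_j>0$. For each $l=1:N$, one of the numbers $c_{l-1},c_l$ is negative and the other one is positive. Therefore, by \eqref{twoterm} and monotonicity,
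\begin{align*}
a\sum_{c_j<0}|c_j|\Phi(v(r_j))&\leq\sum_{c_j<0}\big(\Phi(f_j)+\Phi(f_{j+1})\big)=\sum_{l=1}^N\Phi(f_l)\\
&=\sum_{c_j>0}\big(\Phi(f_j)+\Phi(f_{j+1})\big)\leq b\sum_{c_j>0}c_j\Phi(v(r_j)).
\end{align*}
This says that $\Psi(c)\geq0$, which contradicts \eqref{dual}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%
\section{Optimal comparisons of eigenvalue condition numbers}\label{seccomp}
We first compare the H\"older condition numbers with each other and prove that the constants obtained are the best possible. Then we do the same for the Stewart-Sun condition number and an arbitrary rotation invariant one.

\subsection{Comparison of the H\"older condition numbers}
With the same weights, the equivalence of vector norms in $\mathbb{R}^{k+1}$ shows that $\kappa_p^\omega$ and $\kappa_q^\omega$ differ at most by a factor $(k+1)^{|1/p-1/q|}$. This is how \eqref{known} is obtained in \cite{ABD}. Our main result replaces $k+1$ by $2$.

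\begin{theorem}\label{thm-main}
Let $1\leq p,q\leq\infty$ and let $\omega\in\mathbb{R}_+^{k+1}$ be a vector of weights. Then, there exists a vector of weights $\nu\in\mathbb{R}_+^{k+1}$, depending only on $\omega$, $p$, and $q$, such that $\nu_i=0$ whenever $\omega_i=0$, and
$$\kappa_p^\omega\leq\kappa_q^\nu\leq2^{|1/p-1/q|}\,\kappa_p^\omega .$$
\end{theorem}

\begin{proof}
Assume first that $q<\infty$. Let $S:=\{i:\omega_i>0\}$, let $s:=p/q\in(0,\infty]$, and define the monotone and homogeneous function
$$\Phi(u):=\|(\omega_i^qu_i)_{i\in S}\|_s .$$
Note that $\Phi(v(r^q))=W_p^\omega(r)^q$. For nonnegative vectors $u,w$ and $1\leq s<\infty$, we have
$$\|u+w\|_s\leq\|u\|_s+\|w\|_s\leq2^{1-1/s}\big(\|u\|_s^s+\|w\|_s^s\big)^{1/s}\leq2^{1-1/s}\|u+w\|_s,$$
by Minkowski's inequality, the power mean inequality, and $u_i^s+w_i^s\leq(u_i+w_i)^s$. The case $s=\infty$ follows by taking limits, and for $0<s<1$ the three inequalities are reversed. So \eqref{twoterm} holds with $a=\min\{1,2^{1-1/s}\}$ and $b=\max\{1,2^{1-1/s}\}$, and $b/a=2^{|1-q/p|}$.

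Let $\xi$ be given by Theorem \ref{thm-sandwich}. Set $\nu_i:=(\xi_i/a)^{1/q}$ for $i\in S$, and $\nu_i:=0$ otherwise. Evaluating \eqref{sandwich} at $r^q$, dividing by $a$, and taking $q$th roots, we get
\begin{equation}\label{mainprofile}
W_p^\omega(r)\leq W_q^\nu(r)\leq2^{|1/p-1/q|}\,W_p^\omega(r)\quad\text{for all }r>0.
\end{equation}

For $q=\infty$, observe that the weights just constructed satisfy $\nu_i\leq2W_p^\omega(1)$ for every finite $q$. Hence they converge along some sequence $q\to\infty$, and \eqref{mainprofile} passes to the limit. In both cases, the result follows from Lemma \ref{lem-reduce}.
\end{proof}

Taking $\{p,q\}=\{1,2\}$, we obtain the announced improvement of \eqref{known}.

\begin{corollary}\label{cor-main}
For every $k\geq1$ and every vector of weights $\omega$, there exist vectors of weights $\nu$ and $\nu'$, which depend only on $\omega$ and vanish wherever $\omega$ does, such that
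$$\kappa_h^\omega\leq\kappa_\theta^{\nu}\leq\sqrt2\,\kappa_h^\omega\qquad\text{and}\qquad\kappa_\theta^\omega\leq\kappa_h^{\nu'}\leq\sqrt2\,\kappa_\theta^\omega .$$
\end{corollary}

\begin{remark}\label{rem-explicit}
If zero weights need not be preserved, the second comparison has an elementary explicit solution. Let $F(r)=\sum_{i=0}^k\omega_ir^i$ and
$$\nu_i':=\Big(2\sum_{j+l=2i}\omega_j\omega_l\Big)^{1/2},\qquad i=0:k.$$
Then, $W_2^{\nu'}(r)^2=F(r)^2+F(-r)^2$, which lies between $F(r)^2$ and $2F(r)^2$ for $r\geq0$. For instance, $\omega=(1,\ldots,1)$ gives $\nu_i'=(4\min\{i,k-i\}+2)^{1/2}$. We do not know a closed formula for the weights $\nu$ in the first comparison, which is the one that allows $\kappa_h$ to be replaced by $\kappa_\theta$.
\end{remark}

\subsection{Optimality of the constants}
Next we show that Theorem \ref{thm-main} cannot be improved for any degree. This is so even for the usual coefficientwise weights, and even if $\nu$ is chosen for a single polynomial whose eigenvalues are known.

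\begin{theorem}\label{thm-sharp}
Let $k\geq1$, $1\leq p,q\leq\infty$, and $0<C<2^{|1/p-1/q|}$. For $0<\delta<1$, consider the polynomial of degree $k$
$$P_\delta(\lambda)=\sum_{i=0}^k\lambda^iB_i:=(1-\delta^3\lambda)^{k-1}\,\mathrm{diag}(\lambda,\ 1-\lambda,\ 1-\delta\lambda,\ 1-\delta^2\lambda)$$
and the weights $\omega_i=\|B_i\|_2$. If $\delta$ is small enough, no vector of weights $\nu$ satisfies
$$\kappa_p^\omega((\lambda_0,1),P_\delta)\leq\kappa_q^\nu((\lambda_0,1),P_\delta)\leq C\,\kappa_p^\omega((\lambda_0,1),P_\delta)$$
at all four simple eigenvalues $\lambda_0=0,1,\delta^{-1},\delta^{-2}$.
\end{theorem}

\begin{proof}
Suppose that such weights exist for a sequence of values $\delta\to0$. By Lemma \ref{lem-formula}, $W_p^\omega\leq W_q^\nu\leq CW_p^\omega$ at the four eigenvalues. In what follows, the implied constants depend only on $k$ and $C$.

The second diagonal entry of each $B_i$ has the largest modulus, so $\sum_i\omega_ir^i=(1+\delta^3r)^{k-1}(1+r)$. Thus, for $0\leq r\leq\delta^{-2}$,
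$$0\leq W_p^\omega(r)-\|(1,r)\|_p\leq(1+r)\big((1+\delta)^{k-1}-1\big)=(1+r)\,O(\delta).$$
From $r=0$ we get $1\leq\nu_0\leq C$, and from $r=\delta^{-2}$ we get $\nu_i=O(\delta^{2i-2})$ for $i\geq2$. It follows that $\delta W_q^\nu(\delta^{-1})=\nu_1+O(\delta)$, whereas $\delta W_p^\omega(\delta^{-1})=1+O(\delta)$. Hence, along a subsequence, $\nu$ converges to a vector $(\bar\nu_0,\bar\nu_1,0,\ldots,0)$ with $\bar\nu_0,\bar\nu_1\in[1,C]$. The number $\tau:=\|(\bar\nu_0,\bar\nu_1)\|_q$ therefore satisfies $2^{1/q}\leq\tau\leq C\,2^{1/q}$. The inequalities at $r=1$ give $2^{1/p}\leq\tau\leq C\,2^{1/p}$. Together, these imply $C\geq2^{|1/p-1/q|}$, a contradiction.
\end{proof}

\subsection{Comparison of the Stewart-Sun and the rotation invariant condition numbers}
Some natural norms, such as $\max_{|\lambda|=1}\|E(\lambda)\|_2$, are not functions of the norms of the coefficients, but their unit balls are still rotation invariant perturbation sets. The optimal comparison for this larger class is governed by a constant from function theory.

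For a scalar Laurent polynomial $f$, let $M_f(r):=\max_{|z|=r}|f(z)|$. We denote by $\gamma$ the smallest constant such that
\begin{equation}\label{threecircles}
M_f(t)\leq\gamma\left(\frac{R-t}{R-\rho}\,M_f(\rho)+\frac{t-\rho}{R-\rho}\,M_f(R)\right)
\end{equation}
for all Laurent polynomials $f$ and all $0<\rho<t<R$. Refinements of Hadamard's three-circles theorem that exploit the single-valuedness of $f$ go back to Teichm\"uller \cite{Teich}; see also \cite{Rob}. We give a direct proof of the estimate that we need.

\begin{lemma}\label{lem-gamma}
The constant $\gamma$ satisfies $27/25\leq\gamma\leq4/\pi$.
\end{lemma}

\begin{proof}
The function $(3z+1)/(z+3)$ has modulus $1$ on the unit circle, and takes the values $1/3$ and $3/5$ at $z=0$ and $z=1/3$. Applying \eqref{threecircles} to its Taylor polynomials with $\rho\to0$, $t=1/3$, and $R=1$, we get $3/5\leq5\gamma/9$, which is the lower bound.

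For the upper bound, we may assume that $f(t)=M_f(t)$, after rotating the variable and multiplying $f$ by a unimodular constant. Replacing $f(z)$ by $(f(z)+\overline{f(\bar z)})/2$ preserves $f(t)$ and does not increase $M_f$, so we may also assume that $f$ has real coefficients. The function
$$u:=\mathrm{Re}\big(r^{-1/2}e^{-\mathrm{i}\phi/2}f(re^{\mathrm{i}\phi})\big)$$
is harmonic in the variables $(\log r,\phi)$ and vanishes for $\phi=\pm\pi$. Consider the rectangle $\log\rho\leq\log r\leq\log R$, $|\phi|\leq\pi$, and let $h_\rho$ and $h_R$ be the harmonic measures of its sides $r=\rho$ and $r=R$ at the point $(\log t,0)$. Then,
\begin{equation}\label{harm}
t^{-1/2}M_f(t)\leq\rho^{-1/2}M_f(\rho)\,h_\rho+R^{-1/2}M_f(R)\,h_R .
\end{equation}
Separation of variables gives
$$h_R=\frac4\pi\sum_{m=0}^\infty\frac{(-1)^m}{2m+1}\,\frac{\sinh\big((m+\frac12)\log(t/\rho)\big)}{\sinh\big((m+\frac12)\log(R/\rho)\big)} .$$
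The quotient of hyperbolic sines decreases with $m$, because $z\coth z$ is increasing for $z>0$. So the alternating series is bounded by its first term. The same argument applies to $h_\rho$, and we obtain
$$h_R\leq\frac4\pi\sqrt{\frac Rt}\;\frac{t-\rho}{R-\rho},\qquad h_\rho\leq\frac4\pi\sqrt{\frac\rho t}\;\frac{R-t}{R-\rho}.$$
Substituting these bounds in \eqref{harm} completes the proof.
\end{proof}

\begin{theorem}\label{thm-rot}
Let $n\geq1$.
\begin{enumerate}
\item[(i)] For every $k\geq1$ and every rotation invariant perturbation set $\cB$ of grade $k$, there exists a vector of weights $\nu\in\mathbb{R}_+^{k+1}$ such that
$$\kappa_\cB\leq\kappa_\theta^\nu\leq2\gamma\,\kappa_\cB .$$
\item[(ii)] No constant smaller than $2\gamma$ has this property for all $k$, even if $\cB$ is required to be the unit ball of a norm.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) On $(0,\infty)$, the profile $G:=G_\cB$ is the maximum of the functions $M_f$ with $f=y^*Ex$, where $E\in\cB$ and $x,y$ are unit vectors. Thus, $G$ is positive and nondecreasing, $G(r)/r^k$ is nonincreasing, and, by Hadamard's theorem, $\log G$ is a convex function of $\log r$. Fix $t>0$. It follows that there exists $\sigma\in[0,k]$ such that $G(r)\geq G(t)(r/t)^\sigma$ for all $r>0$. Choose $i\in\{0,\ldots,k-1\}$ with $i\leq\sigma\leq i+1$, and set
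$$H(r):=G(r)/r^i,\qquad h:=H(t)/\gamma\leq H(t).$$
Since $H$ is the maximum of the functions $M_{z^{-i}f}$, it satisfies \eqref{threecircles}, which can be written as
\begin{equation}\label{slopes}
\frac{h-H(\rho)}{t-\rho}\leq\frac{H(R)-h}{R-t}\qquad\text{for all }0<\rho<t<R.
\end{equation}
By the choice of $i$, we have $H(R)\geq h$ and $H(\rho)\geq h\rho/t$. So the right-hand side of \eqref{slopes} is nonnegative and the left-hand side is at most $h/t$. Hence, some $c\in[0,h/t]$ lies between all the left-hand sides and all the right-hand sides, and then $h+c(r-t)\leq H(r)$ for all $r>0$. In other words, the polynomial
$$(h-ct)r^i+cr^{i+1}$$
has nonnegative coefficients, is at most $G(r)$ for all $r>0$, and equals $G(t)/\gamma$ at $r=t$.

Now take $S=\{0,\ldots,k\}$ and define
$$\Phi(u):=\max\{\xi^Tu:\ \xi\in\mathbb{R}_+^{k+1},\ \xi^Tv(r)\leq G(r)\text{ for all }r>0\}.$$
We have just proved that $G(t)/\gamma\leq\Phi(v(t))\leq G(t)$ for all $t>0$. The function $\Phi$ is homogeneous, subadditive, and monotone, so \eqref{twoterm} holds with $a=1$ and $b=2$. If $\xi$ is given by Theorem \ref{thm-sandwich}, then $\nu:=\gamma\xi$ satisfies $G\leq W_1^\nu\leq2\gamma G$, and Lemma \ref{lem-reduce} yields (i).

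(ii) Let $C$ be a constant for which (i) holds for all unit balls and all $k$. Fix a nonzero Laurent polynomial $f$ and radii $0<\rho<t<R$. Let $\ell_0$ be the affine function that agrees with $M_f$ at $\rho$ and $R$, and let $\gamma_0:=M_f(t)/\ell_0(t)$. We must prove that $C\geq2\gamma_0$. To this end, we build a profile from many copies of $f$.

Let $w:=\frac{R-t}{R-\rho}\,\ell_0(\rho)/\ell_0(t)\in(0,1)$. Since $r^i$ is convex on $(0,\infty)$ for every integer $i$,
\begin{equation}\label{local}
\frac{t^i}{\ell_0(t)}\leq w\,\frac{\rho^i}{\ell_0(\rho)}+(1-w)\,\frac{R^i}{\ell_0(R)}\qquad\text{for all }i\in\mathbb{Z}.
\end{equation}
The reflected function $zf(1/z)$, with the radii $1/R<1/t<1/\rho$ and the affine function $r\ell_0(1/r)$, gives the same quotient $\gamma_0$. Replacing $i$ by $1-i$, we see that it satisfies \eqref{local} with $w$ and $1-w$ interchanged. Dilations of the variable and multiplication by positive constants preserve $\gamma_0$ and \eqref{local}.

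Fix $m\geq1$. Dilating and scaling $f$ and its reflection alternately, we obtain Laurent polynomials $f_1,\ldots,f_m$, radii $R_0<t_1<R_1<\cdots<t_m<R_m$, and a positive continuous function $\ell$ on $[R_0,R_m]$, affine on each $[R_{j-1},R_j]$, with the following properties for $j=1:m$. The function $M_{f_j}$ equals $\ell$ at $R_{j-1}$ and $R_j$, it equals $\gamma_0\ell$ at $t_j$, and
\begin{equation}\label{chain}
\frac{t_j^i}{\ell(t_j)}\leq w_{j-1}\frac{R_{j-1}^i}{\ell(R_{j-1})}+w_j\frac{R_j^i}{\ell(R_j)}\qquad\text{for all }i\in\mathbb{Z},
\end{equation}
where $w_0,\ldots,w_m$ are alternately $w$ and $1-w$.

For a large integer $L$, define
$$\mu_j(z):=\prod_{l=0}^{j-1}(z/R_l)^L,\qquad g_j:=\mu_jf_j,\qquad j=1:m.$$
The functions $g_j$ are polynomials. Let $k$ be their largest degree and let $G:=\max_jM_{g_j}$, which is the profile of the set $\{g_j(\zeta\lambda)U:\ j=1:m,\ |\zeta|=1,\ U\text{ unitary}\}$. The convex hull of the union of this set and a sufficiently small multiple of $\cB_1^{(1,\ldots,1)}$ is a rotation invariant unit ball whose profile agrees with $G$ at the points $R_j$ and $t_j$. By Lemma \ref{lem-reduce}, there are weights $\nu$ such that $G\leq W_1^\nu\leq CG$ at these points.

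The function $\mu(r):=\max_j\mu_j(r)$ equals $\mu_j(r)$ on $[R_{j-1},R_j]$, and $\mu_l(R_j)/\mu(R_j)\to0$ as $L\to\infty$ if $l\notin\{j,j+1\}$. So, for large $L$,
\begin{equation}\label{values}
G(R_j)=\mu(R_j)\ell(R_j),\quad j=0:m,\qquad G(t_j)\geq\gamma_0\,\mu(t_j)\ell(t_j),\quad j=1:m.
\end{equation}
For $i=0:k$, set
$$u_i(r):=\frac{r^i}{\mu(r)\ell(r)},\qquad\Sigma_i:=\sum_{l=0}^mw_lu_i(R_l).$$
On $[R_{j-1},R_j]$, the function $u_i$ is a positive multiple of $r^{i-jL}/\ell(r)$. Thus, \eqref{chain} gives $u_i(t_j)\leq\Sigma_i$ for all $i$ and $j$. If $i-jL\geq L/2$, then
$$\frac{u_i(t_j)}{u_i(R_j)}\leq\left(\frac{t_j}{R_j}\right)^{L/2}\frac{\ell(R_j)}{\ell(t_j)},$$
and if $i-jL\leq-L/2$, then $u_i(t_j)/u_i(R_{j-1})\leq(R_{j-1}/t_j)^{L/2}\ell(R_{j-1})/\ell(t_j)$. For each $i$, at most one $j$ satisfies $|i-jL|<L/2$. Consequently,
$$\sum_{j=1}^mu_i(t_j)\leq(1+\delta_L)\,\Sigma_i,$$
where $\delta_L$ does not depend on $i$ and tends to zero as $L\to\infty$. Multiplying by $\nu_i$, adding over $i$, and using \eqref{values}, we obtain
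$$m\gamma_0\leq(1+\delta_L)\,C\sum_{l=0}^mw_l\leq(1+\delta_L)\,C\left(\frac m2+1\right).$$
Letting first $L\to\infty$ and then $m\to\infty$ gives $C\geq2\gamma_0$.
\end{proof}

By Theorem \ref{thm-main}, every H\"older condition number is within a factor $2$ of a Stewart-Sun condition number. Since $2\gamma\geq2.16$, this factor is not enough for general rotation invariant norms.

\begin{remark}\label{rem-EK}
Let $f\neq0$ be an entire function, and let $f_k$ be its Taylor polynomial of order $k$. For large $k$, Theorem \ref{thm-rot} (i), applied with $n=1$ to $\{\zeta'f_k(\zeta\lambda):|\zeta|=|\zeta'|=1\}$, provides polynomials $N_k$ with nonnegative coefficients such that $M_{f_k}\leq N_k\leq2\gamma M_{f_k}$ on $[0,\infty)$. They are locally bounded in $\mathbb{C}$, because $|N_k(z)|\leq N_k(|z|)$. By Montel's theorem, a subsequence converges to an entire function $N$ with nonnegative coefficients, and
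$$M_f(r)\leq N(r)\leq\frac8\pi\,M_f(r)\quad\text{for all }r\geq0 .$$
This sharpens the constants in the theorem of Erd\H{o}s and K\H{o}v\'ari \cite{EK}. We do not claim that $2\gamma$ is optimal for a single function $f$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds in other polynomial bases}\label{secbases}
Let $\varphi_0,\ldots,\varphi_k$ be a basis of the scalar polynomials of grade $k$. In this section, $\kappa_p^\omega$ denotes the condition number obtained by replacing $\lambda^i$ by $\varphi_i(\lambda)$ in \eqref{holderset}. Its profile is
$$W_p^\omega(\lambda)=\|(\omega_0\varphi_0(\lambda),\ldots,\omega_k\varphi_k(\lambda))\|_p .$$
Lemma \ref{lem-reduce} still applies, and the bound \eqref{known} between $\kappa_1^\omega$ and $\kappa_2^\omega$ holds in every basis. We show that this is not true of its improvement.

\subsection{Lagrange bases}
In a Lagrange basis, changing the weights gains nothing in the worst case.

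\begin{proposition}\label{prop-lag}
Let $\varphi_0,\ldots,\varphi_k$ be the Lagrange basis for any distinct nodes $z_0,\ldots,z_k$, let $z\in\mathbb{C}$ be different from the nodes, and let $\omega_i=1/|\varphi_i(z)|$. If $1\leq p,q\leq\infty$ and $\kappa_p^\omega\leq\kappa_q^\nu\leq C\kappa_p^\omega$ for some weights $\nu$, then $C\geq(k+1)^{|1/p-1/q|}$.
\end{proposition}

\begin{proof}
Evaluating \eqref{profiles} at the nodes gives $\omega\leq\nu\leq C\omega$. Therefore, $(k+1)^{1/q}\leq W_q^\nu(z)\leq C(k+1)^{1/q}$. Evaluating \eqref{profiles} at $z$ gives $(k+1)^{1/p}\leq W_q^\nu(z)\leq C(k+1)^{1/p}$, and the result follows.
\end{proof}

\subsection{The Chebyshev basis}
For the Chebyshev polynomials of the first kind $T_0,\ldots,T_k$, we use lacunary weights. The proof adapts the comparison between edges and diagonals with which Enflo \cite{Enflo} bounded the Euclidean distortion of the Hamming cube.

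\begin{theorem}\label{thm-cheb}
Let $\varphi_i=T_i$ for $i=0:k$, and let $m=\lfloor\log_3k\rfloor+1$. Let $\omega_i=1$ if $i\in\{1,3,\ldots,3^{m-1}\}$ is a power of $3$, and $\omega_i=0$ otherwise. If $\kappa_1^\omega\leq\kappa_2^\nu\leq C\kappa_1^\omega$ for some weights $\nu$, then
$$C\geq\frac{\sqrt m}{\pi}>\frac{\sqrt{\log_3k}}{\pi}.$$
\end{theorem}

\begin{proof}
Since $W_1^\omega(0)=0$ and $|T_i(0)|=1$ for even $i$, \eqref{profiles} forces $\nu_i=0$ for even $i$. For odd $i$ and real $\phi$, we have $|T_i(\sin\phi)|=|\sin(i\phi)|$. So the functions
$$F(\phi):=\sum_{j=0}^{m-1}|\sin(3^j\phi)|,\qquad Q(\phi):=\sum_{i=0}^k\nu_i^2\sin^2(i\phi)$$
satisfy $F^2\leq Q\leq C^2F^2$ on $\mathbb{R}$. For $\phi_l:=\pi3^{-l}$, $l=1:m$, we have
$$F(\phi_l)\leq\sum_{j<l}\pi3^{j-l}\leq\pi/2 .$$
Let $\phi:=\sum_{l=1}^ms_l\phi_l$, where the signs $s_l=\pm1$ are independent and uniformly distributed. For $j=0:m-1$, the number $3^j\phi/\pi$ differs by an integer from $\sum_{l>j}s_l3^{j-l}$, whose modulus lies between $1/6$ and $1/2$. Hence, $F(\phi)\geq m/2$ for every choice of signs. On the other hand, for each $i$,
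$$\mathbb{E}\sin^2(i\phi)=\frac12\Big(1-\prod_{l=1}^m\cos(2i\phi_l)\Big)\leq\frac12\sum_{l=1}^m\big(1-\cos(2i\phi_l)\big)=\sum_{l=1}^m\sin^2(i\phi_l),$$
where the inequality follows by telescoping the product. Combining these facts,
$$\frac{m^2}4\leq\mathbb{E}\,Q(\phi)\leq\sum_{l=1}^mQ(\phi_l)\leq C^2m\,\frac{\pi^2}4,$$
which is the claim.
\end{proof}

%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{secfinal}
We have determined how far the comparison between the two homogeneous eigenvalue condition numbers in \cite{ABD} can be improved by changing the weights. In the monomial basis, the factor $\sqrt{k+1}$ can be reduced to $\sqrt2$ and no further, and the corresponding factor for two H\"older condition numbers is exactly $2^{|1/p-1/q|}$. Moreover, Stewart-Sun condition numbers approximate those of all rotation invariant perturbation sets within the optimal degree-independent factor $2\gamma\leq8/\pi$. Thus, the recommendation to work with the Stewart-Sun condition number does not require a moderate degree, provided that its weights may be chosen. This conclusion fails in the Lagrange and Chebyshev bases. We have not determined the value of $\gamma$, a closed formula for the weights $\nu$ in Corollary \ref{cor-main}, or the exact order of growth of the optimal factor in the Chebyshev basis.

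\end{document}
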